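# How Dense Can a Social Network with Diverse Opinions Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how edge density limits opinion diversity under French-DeGroot dynamics. We consider connected, simple, unweighted networks with one leader of opinion 0, one leader of opinion 1, and $N$ followers whose opinions are sorted into $N$ bins. Mackin and Patterson showed that paths and cycles can attain the maximum values of their Simpson and Shannon Opinion Diversity Indices. We prove that the densest network attaining these values has $(3^{4/3}/10+o(1))N^{5/3}$ edges. We then consider networks with at least $m$ edges, where $N^{5/3}\ll m\ll N^2$. The best Simpson index among them is $1-(3+o(1))m^3/N^6$, and the best Shannon index is $\ln N-(1+o(1))\frac{\sqrt{2m}}{N}\ln\frac{m^{3/2}}{N^2}$. Each upper bound holds for every graph and every placement of the two leaders, and each is matched by a construction.

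## I. Introduction

A social link pulls the opinions at its two ends together. As a community becomes more densely linked, it should therefore become harder for two opposing opinion leaders to sustain a range of views in it. It is natural to ask at what density diversity must begin to fail, and how quickly it declines after that.

Mackin and Patterson [1] introduced measures that make this question precise. They divide $[0,1]$ into bins and apply the Simpson and Shannon indices to the histogram of the followers' equilibrium opinions. With $N$ followers and $N$ bins, both indices are largest when each bin holds one follower. We call such a network *maximally diverse*. The analysis in [1] covers paths, cycles and certain trees. It shows that paths and cycles can be maximally diverse, and it leaves general graphs open.

We show how far these examples can be extended. A maximally diverse network can have about $0.4327N^{5/3}$ edges, and asymptotically no more. It can even have exactly the same opinions as the path. For edge counts $N^{5/3}\ll m\ll N^2$, we find the unavoidable loss in each index, including its leading constant. No leader selection rule can beat these bounds on any graph.

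The upper bounds come from the limited current that two leaders can drive across a cut. The constructions are harder, because every follower must be balanced exactly, using only edges of unit weight. Our main tool is a result that realizes prescribed cut currents exactly by a simple graph with many edges.

*Related Work:* Work following [1] has studied leader selection for shifting the average opinion [2] and for controlling disagreement and polarization [3]. Acemoglu, Como, Fagnani and Ozdaglar [4] showed that opinions are nearly homogeneous when the mixing time is small compared with the inverse of the leaders' total centrality. Como and Fagnani [5] survey this result and the electrical interpretation that we use. The criterion of [4] depends on mixing, whereas our bounds depend only on the number of edges.

The closest constructions are harmonic labelings, in which consecutive integers are assigned to the nodes so that each label is the average of its neighbors' labels. They were introduced for infinite graphs by Benjamini, Cyr, Procaccia and Tessler [6]. Bonucci and Capitelli [7] extended them to finite graphs by exempting the leaves, and showed that two leaves force the graph to be a path. In our setting the two exempt nodes may have any degree. New labelings are obtained in [7] by adding edges along arithmetic progressions. Between two leaders, this device gives only $O(N\log N)$ edges. We know of no earlier result on the largest size of a maximally diverse network, or on the trade-off between size and either index.

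Section II gives the model and the extremal problems. Section III proves the main theorems, Section IV illustrates them, and Section V concludes. The realization result is proved in the Appendix.

## II. System Model

A *network* is a connected, simple, undirected, unweighted graph $G=(V,E)$ with two distinguished nodes, the leaders $l_0$ and $l_1$. The other $N$ nodes are followers; $N$ is denoted $n_f$ in [1]. The leaders' opinions are fixed at 0 and 1. Under the French-DeGroot dynamics, the followers' opinions converge to the unique solution of

$$\sum_{u:(u,v)\in E}(x_u-x_v)=0\qquad\text{for every follower }v. \tag{1}$$

All of these opinions lie in $[0,1]$. Asymptotic notation refers to $N\to\infty$, and $a\ll b$ means $a=o(b)$. Integrals without limits are over $[0,1]$.

### A. Diversity Performance Measures

The $R$ bins are $[\frac{i-1}{R},\frac iR)$ for $i=1,\dots,R$, with the point 1 added to the last bin. Let $c_i$ be the number of followers in bin $i$. The indices of [1] are

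$$\mathcal O_{\rm Sim}=1-\frac{\sum_i c_i(c_i-1)}{N(N-1)},\qquad \mathcal O_{\rm Shan}=-\sum_i\frac{c_i}{N}\ln\frac{c_i}{N}.$$

Let $c(v)$ be the count of the bin containing follower $v$, and put

$$C=\sum_i c_i^2=\sum_v c(v),\qquad D=\sum_i c_i\ln c_i=\sum_v\ln c(v).$$

Then

$$1-\mathcal O_{\rm Sim}=\frac{C-N}{N(N-1)},\qquad \ln N-\mathcal O_{\rm Shan}=\frac DN. \tag{2}$$

### B. Problem Formulation

For $R$ dividing $N$, let $e(N,R)$ be the largest number of edges in a network with $N/R$ followers in every bin. The case $R=N$ is that of maximally diverse networks.

For $R=N$, let $\mathcal O^*_{\rm Sim}(N,m)$ and $\mathcal O^*_{\rm Shan}(N,m)$ be the largest values of the two indices over networks with $N$ followers and at least $m$ edges. All three maxima range over both the graph and the placement of the leaders.

## III. Analysis

### A. Maximally Diverse Networks

**Theorem 1.** *Suppose that $R$ divides $N$ and $R\gg N^{1/3}$. Then*

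$$e(N,R)=\Big(\frac{3^{4/3}}{10}+o(1)\Big)N^{5/3}.$$

*The lower bound is attained by networks whose follower opinions are exactly $\frac1{N+1},\frac2{N+1},\dots,\frac N{N+1}$.*

The upper bound uses two lemmas. Number the followers so that $x_1\le\dots\le x_N$. The current across cut $s$, counting only edges between followers, is

$$J_s=\sum_{(i,j)\in E,\ i\le s<j}(x_j-x_i).$$

**Lemma 1.** *Let $\theta=\frac1N\sum_i(1-x_i)$. Then*

$$J_s\le\min\Big\{\sum_{i\le s}x_i,\ \sum_{i>s}(1-x_i)\Big\}\le\min\{(1-\theta)s,\ \theta(N-s)\}\le \frac N4.$$

*Proof.* Sum (1) over the followers $i\le s$. Edges within this set cancel, which leaves

$$J_s=\sum_{i\le s,\ (i,l_0)\in E}x_i-\sum_{i\le s,\ (i,l_1)\in E}(1-x_i)\le\sum_{i\le s}x_i. \tag{3}$$

Summing over $i>s$ gives the other bound. The second inequality holds because the opinions are sorted and have mean $1-\theta$. The last minimum is at most $\theta(1-\theta)N$. ∎

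**Lemma 2.** *Fix a continuous function $h:[0,1]\to(0,\infty)$ and an integer $K\ge1$, and let $1\ll W\ll N$. For every network and every $R$,*

$$|E|\le\Big(1+\frac2K\Big)\frac R{W^2}\sum_{s=1}^{N-1}\frac{c(s)J_s}{h(s/N)^2}+\Big(\frac23+o(1)\Big)NW\int h+(K+1)C.$$

*Proof.* At most $2N+1=o(NW)$ edges meet a leader. The number of follower pairs whose bin indices differ by at most $K$ is at most $\sum_{k=0}^K\sum_i c_ic_{i+k}\le(K+1)C$. Let $H$ be the set of all remaining edges.

Let $(i,j)\in H$, $i<j$, have bin indices differing by $\delta\ge K+1$. Then

$$\sum_{i\le s<j}\frac1{Rc(s)}\le\frac{\delta+1}R\le\Big(1+\frac2K\Big)\frac{\delta-1}{R}\le\Big(1+\frac2K\Big)(x_j-x_i).$$

For any pair $i<j$, put $u_{ij}=\frac1W\sum_{i\le s<j}1/h(s/N)$. For $(i,j)\in H$, the Cauchy-Schwarz inequality gives

$$u_{ij}^2\le\Big(1+\frac2K\Big)(x_j-x_i)\frac R{W^2}\sum_{i\le s<j}\frac{c(s)}{h(s/N)^2}.$$

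Thus $\sum_Hu_{ij}^2$ is at most the first term in the lemma. Moreover,

$$|H|\le\sum_Hu_{ij}^2+\sum_{i<j}\max\{0,1-u_{ij}^2\}.$$

Only pairs with $j-i=O(W)$ contribute to the last sum. For these, uniform continuity gives $u_{ij}=(1+o(1))\frac{j-i}{Wh(i/N)}$. Since $\int(1-u^2)\,du=\frac23$, the sum over $j$ is at most $(\frac23+o(1))Wh(i/N)$, uniformly in $i$. Summing over $i$ completes the proof. ∎

For the constructions we use integer *labels* $z_v$, with $z_{l_0}=0$ and $z_{l_1}=Q$. An edge $(u,v)$ exerts a *pull* of $z_u-z_v$ on $v$. If the graph is connected and the total pull on every follower is zero, then $x=z/Q$ by (1).

For a graph $H$ on $\{1,\dots,n\}$ with labels $z_1\le\dots\le z_n$, define

$$I_s(H)=\sum_{(i,j)\in H,\ i\le s<j}(z_j-z_i),\qquad 0\le s\le n.$$

The pull of $H$ on node $s$ is $I_s(H)-I_{s-1}(H)$. Prescribing the pulls is therefore the same as prescribing the currents $I_s$.

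**Proposition 1.** *Fix continuous functions $\gamma:[0,1]\to(0,1]$ and $\tau:[0,1]\to[0,\infty)$, with $\tau>0$ on $(0,1)$. Let $n\to\infty$ and $\sqrt n\le W\ll n$. Suppose that integers $z_1,\dots,z_n$ and $T_0,\dots,T_n$ satisfy the following conditions, uniformly in the indices.*

* *(a) $z_{s+1}-z_s\in\{0,1\}$ and $z_j-z_i=n\int_{i/n}^{j/n}\gamma+O(1)$.*
* *(b) $T_0=T_n=0$, $\ T_s=W^3(\tau(s/n)+o(1))$, and $T_s-T_{s-1}=o(W^2)$.*
* *(c) $T_s-T_{s-1}\ge W^{1.2}$ for $1\le s\le n/4$, and $T_s-T_{s-1}\le-W^{1.2}$ for $s\ge3n/4$.*

*Then, for all large $n$, there is a simple graph $H$ with $I_s(H)=T_s$ for every $s$ and with at least $(1-o(1))\,nW\int(3\tau/\gamma)^{1/3}$ edges.*

The proof is in the Appendix. With these tools, we can prove the theorem.

*Proof of Theorem 1.* Put $W=N^{2/3}$ and $\tau(t)=\frac12\min\{t,1-t\}^2$. Then

$$\int(3\tau)^{1/3}=2\Big(\frac32\Big)^{1/3}\int_0^{1/2}t^{2/3}\,dt=\frac{3^{4/3}}{10}. \tag{4}$$

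*Upper bound.* If every bin has $N/R$ followers, then $Rc(s)=N$, $C=N^2/R=o(N^{5/3})$, and $|x_i-i/N|\le1/R$. Lemma 1 gives $J_s\le N(\tau(s/N)+o(1))$. Apply Lemma 2 with $h=(3(\tau+\varepsilon))^{1/3}$. Since $\tau/h^2\le h/3$, we obtain

$$|E|\le\Big(1+\frac2K+o(1)\Big)N^{5/3}\int h.$$

Let $\varepsilon\to0$ and $K\to\infty$, and use (4).

*Construction.* Let $Q=N+1$, and label the followers $1,\dots,N$. Put $a=\lceil N^{0.9}\rceil$, and call the $n=Q-2a+1$ followers with labels $a,\dots,Q-a$ the *core*. Insert the paths $l_0,1,2,\dots,a$ and $Q-a,\dots,N,l_1$. Join a core node with label $z$ to $l_0$ if $z\le Q/2$, and to $l_1$ if $z\ge Q/2$.

Every follower outside the core now has zero pull. The core node with label $z$ needs a further pull of $z$ if $z<Q/2$, of $0$ if $z=Q/2$, and of $-(Q-z)$ if $z>Q/2$. The two paths add $1$ to this requirement at $z=a$ and $-1$ at $z=Q-a$.

Let $T_s$ be the partial sums of these requirements. By symmetry $T_n=0$, and $T_s=N^2(\tau(s/n)+o(1))$. The requirements are $O(N)=o(W^2)$. In the two outer quarters, they have the signs required by (c) and absolute value at least $N^{0.9}\ge W^{1.2}$. Proposition 1, with $\gamma=1$, gives a graph on the core that balances every core node. By (4), it has the claimed number of edges.

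Every follower is connected to a leader. Since $T_{\lfloor n/2\rfloor}>0$, some edge joins a neighbor of $l_0$ to a neighbor of $l_1$, so the network is connected. Hence $x_i=\frac i{N+1}\in(\frac{i-1}N,\frac iN)$, and every bin has $N/R$ followers. ∎

Some lower bound on $R$ is needed. Take $R$ cliques of size $N/R$, join consecutive cliques by perfect matchings, and join all of the first clique to $l_0$ and all of the last to $l_1$. Clique $i$ has opinion $i/(R+1)$, so $e(N,R)\ge N^2/(2R)-N/2$. The conclusion of Theorem 1 therefore fails for $R\ll N^{1/3}$.

Leaders of high degree are also needed. If either leader has degree $d$, then $J_s\le d$ by (3) or its mirror image. For a maximally diverse network, Lemma 2 with $h=1$ and $W=(Nd)^{1/3}$ then gives $|E|=O(N^{4/3}d^{1/3})$.

### B. The Simpson Index in Denser Networks

Well above the threshold of Theorem 1, the loss in the Simpson index is cubic in the edge density.

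**Theorem 2.** *Let $R=N$ and $N^{5/3}\ll m\ll N^2$. Then*

$$\mathcal O^*_{\rm Sim}(N,m)=1-(3+o(1))\frac{m^3}{N^6}.$$

*Proof.* Since $m^3/N^4\gg N$, by (2) it suffices to show that the least possible value of $C$ is $(3+o(1))m^3/N^4$.

*Lower bound on $C$.* Suppose that, for some $\kappa<3$ and infinitely many $N$, there is a network with at least $m$ edges and $C\le\kappa m^3/N^4$. In particular, $C=o(m)$. Pass to a subsequence along which the number $\theta$ of Lemma 1 converges to some $\theta_0$. Put $\tau_0(t)=\min\{(1-\theta_0)t,\ \theta_0(1-t)\}$, so that

$$\int\sqrt{\tau_0}=\frac23\sqrt{\theta_0(1-\theta_0)}\le\frac13.$$

Let $h=\sqrt{\tau_0+\varepsilon}$. By Lemma 1, $J_s\le Nh(s/N)^2$ for large $N$. Lemma 2 with $W=3m/N$ gives

$$m\le\Big(1+\frac2K\Big)\frac{\kappa m}9+2m\Big(\frac13+\sqrt\varepsilon\Big)+o(m).$$

Since $\kappa/9+2/3<1$, this is false for large $K$ and small $\varepsilon$.

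*Construction.* Fix $\varepsilon>0$, and put

$$\tau(t)=\tfrac12\min\{t,1-t\},\qquad\rho=\max\{\varepsilon,\sqrt\tau\},\qquad\gamma=\varepsilon/\rho.$$

Note that $\int\sqrt\tau=\frac13$. Choose an even integer $Q=(9\varepsilon(1+\varepsilon)+o(1))m^3/N^4$, and let $W=(NQ)^{1/3}$. Then $N\ll Q\ll N^2$ and $N^{2/3}\ll W\ll N$. Give follower $i$ the label

$$z_i=\frac Q2+\Big[N\int_{1/2}^{(i-1/2)/N}\gamma\Big],$$

where $[\cdot]$ rounds toward zero. These labels satisfy (a) with $n=N$. Also, $z_i+z_{N+1-i}=Q$ and $z_i=Q/2+O(N)$.

Join $i$ to $l_0$ if $i\le(N+1)/2$, and to $l_1$ if $i\ge(N+1)/2$. Follower $i$ then needs a further pull of $z_i$ in the lower half and of $-(Q-z_i)$ in the upper half. A middle follower needs none. The partial sums satisfy $T_N=0$ and $T_s=NQ(\tau(s/N)+o(1))$. Conditions (b) and (c) follow from $Q=W^3/N=o(W^2)$ and $W^{1.2}\le Q^{0.8}$.

Add the graph given by Proposition 1. As before, the network is connected and $x=z/Q$. Since $(\tau\rho)^{1/3}\ge\sqrt\tau$, the number of edges is at least

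$$(1-o(1))\frac{NW}{3}\Big(\frac3\varepsilon\Big)^{1/3}=(1-o(1))(1+\varepsilon)^{1/3}m,$$

which exceeds $m$ for large $N$.

Labels in a common bin differ by at most $Q/N$, and $1\ll Q/N\ll N$. By (a), $c(i)\le(1+o(1))\frac Q{N\gamma(i/N)}$ uniformly in $i$. Thus

$$C\le(1+o(1))\frac Q\varepsilon\int\rho\le(1+o(1))\,9(1+\varepsilon)\Big(\frac13+\varepsilon\Big)\frac{m^3}{N^4}.$$

Letting $\varepsilon\to0$ completes the proof. ∎

### C. The Shannon Index in Denser Networks

The construction above spreads its edges over the whole population. For the Shannon index, it is better to concentrate them in one clique and let the other followers pull the clique's opinions apart.

**Theorem 3.** *Let $R=N$ and $N^{5/3}\ll m\ll N^2$. Then*

$$\mathcal O^*_{\rm Shan}(N,m)=\ln N-(1+o(1))\frac{\sqrt{2m}}N\ln\frac{m^{3/2}}{N^2}.$$

We first bound the number of edges that meet lightly populated bins.

**Lemma 3.** *Let $R=N$ and $1\le k\le N$. Let $X\subseteq S$ be sets of followers such that each bin contains at most $k$ members of $X$. Then $O(|S|(kN^2)^{1/3})$ edges have both ends in $S$ and at least one end in $X$.*

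*Proof.* For such an edge $e=(i,j)$, $i<j$, let $r_e=|X\cap[i,j)|$. Put $r_0=4(kN^2)^{1/3}\ge4k$.

If $r_e\le r_0$, then one end of $e$ is among the $r_0+1$ members of $X$ that come immediately before or immediately after the other end. There are at most $2(r_0+1)|S|$ such edges.

If $r_e>r_0$, then the members of $X\cap[i,j)$ occupy at least $r_e/k$ bins. Hence $x_j-x_i\ge(r_e/k-2)/N\ge r_e/(2kN)$. By Lemma 1,

$$\sum_e r_e(x_j-x_i)\le\sum_{s\in X}J_s\le|S|N/4.$$

So there are at most $|S|kN^2/(2r_0^2)$ edges of this kind. ∎

*Proof of Theorem 3.* By (2), we must show that the least possible value of $D$ is $(1+o(1))\sqrt{2m}\ln(m^{3/2}/N^2)$. For large $N$, we have $\sqrt N\le m^{3/2}/N^2\le N$.

*Lower bound on $D$.* We may assume that $D\le2\sqrt m\ln N$. Only $O(N)$ edges meet a leader. By Lemma 3 with $k=1$, only $O(N^{5/3})=o(m)$ edges meet a follower with $c(v)=1$.

Let $S=\{v:c(v)\ge2\}$, so that $|S|\le D/\ln2=O(\sqrt m\ln N)$. Put

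$$k=\frac{m^{3/2}}{N^2\ln^6N},\qquad X=\{v\in S:c(v)\le k\}.$$

By Lemma 3, only $O(m/\ln N)$ edges within $S$ meet $X$. At least $(1-o(1))m$ edges therefore join two followers with $c(v)>k$, and so

$$|\{v:c(v)>k\}|\ge(1-o(1))\sqrt{2m}. \tag{5}$$

It follows that $D\ge(1-o(1))\sqrt{2m}\ln k$, as required.

*Construction.* Put

$$b=\Big\lfloor\frac{N^2}{m\ln N}\Big\rfloor,\qquad\mu=\Big\lceil\frac{\sqrt{2m}+1}{2b+1}\Big\rceil,\qquad q=(2b+1)\mu.$$

Then $q=(1+o(1))\sqrt{2m}=o(N)$ and $\binom q2\ge m$. Moreover,

$$qb=o(N^{4/3}),\qquad q^2b=o(N^2),\qquad\ln\mu=(1+o(1))\ln\frac{m^{3/2}}{N^2}. \tag{6}$$

Start the construction of Theorem 1 with $N-q$ followers, so that $Q=N-q+1$, but do not yet apply Proposition 1. Let $z^*=\lfloor Q/2\rfloor$. Add a clique of $q$ new followers, with $\mu$ of them at label $z^*+j$ for each level $j=-b,\dots,b$. Join one clique node of level 0 to the core node with label $z^*$. This edge exerts no pull.

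The clique exerts a pull of $-qj$ on each of its nodes at level $j$. For $j>0$, assign to the $\mu$ nodes of that level disjoint subsets of $\{1,\dots,q\}$ of size $j$. This is possible because $\mu j\le q$. For each $p$ in the subset of node $v$, join $v$ to the core nodes with labels $z_v-p$ and $z_v+p+q$. Each such pair of edges contributes a pull of $q$, so $v$ is balanced. Treat $j<0$ symmetrically.

We have added $O(qb)$ edges with nonzero pull on the core. Each has label difference at most $2q$ and ends within $3q$ of $z^*$. A core node receives at most one of them from each level. Their pulls on the core sum to zero, because all clique nodes are balanced.

Consequently, the required pulls in the core change by $O(qb)$ each, their partial sums change by $O(q^2b)$, and nothing changes in the outer quarters. By (6), conditions (b) and (c) still hold. Proposition 1 now gives a connected network with $x=z/Q$ and at least $m$ edges.

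Since $Q\le N$ and all follower opinions are below 1, distinct labels lie in distinct bins. Therefore $D=(2b+1)(\mu+1)\ln(\mu+1)$, which has the required value by (6). ∎

An example in [1] shows that the two indices can prefer different leaders. In our extremal problem, their optimizers can be far apart.

**Corollary 1.** *Under the assumptions of Theorem 3, every network attaining $\mathcal O^*_{\rm Shan}(N,m)$ satisfies*

$$\frac{1-\mathcal O_{\rm Sim}}{1-\mathcal O^*_{\rm Sim}(N,m)}=\Omega\Big(\frac{N^2}{m\ln^6N}\Big).$$

*Proof.* Such a network has $D\le2\sqrt m\ln N$ for large $N$. Then (5) gives $C=\Omega(m^2/(N^2\ln^6N))$. Now apply (2) and Theorem 2. ∎

## IV. Numerical Examples

Table I describes a network on the nodes $0,\dots,11$, with $l_0=0$ and $l_1=11$. Each follower is the average of its neighbors, so $x_v=v/11$ and the network is maximally diverse. It has 18 edges, while the path with the same opinions has 11. As in Theorem 1, each leader is joined to followers on its own side, and the middle followers have the highest follower degrees.

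**Table I.** A maximally diverse network with ten followers.

| Follower | Neighbors | Follower | Neighbors |
|---|---|---|---|
| 1 | 0, 2 | 10 | 9, 11 |
| 2 | 0, 1, 5 | 9 | 6, 10, 11 |
| 3 | 0, 6 | 8 | 5, 11 |
| 4 | 0, 5, 7 | 7 | 4, 6, 11 |
| 5 | 2, 4, 6, 8 | 6 | 3, 5, 7, 9 |

To compare the two indices, take $m=N^{11/6}$. The least Simpson loss is asymptotic to $3N^{-1/2}$, so a follower must share its bin with at least $(3-o(1))\sqrt N$ others on average. The least Shannon loss is asymptotic to $\frac{3\sqrt2}4N^{-1/12}\ln N$, and in our construction all but $O(N^{11/12})$ followers are alone in their bins. By Corollary 1, every Shannon-optimal network exceeds the least Simpson loss by a factor $\Omega(N^{1/6}/\ln^6N)$.

## V. Conclusion

In simple unweighted networks with two opposing leaders, the maximal diversity of paths and cycles can be kept up to $(3^{4/3}/10+o(1))N^{5/3}$ edges and no further. For $N^{5/3}\ll m\ll N^2$, we have determined the least loss in both indices to leading order. The full trade-offs in the boundary ranges $m=\Theta(N^{5/3})$ and $m=\Theta(N^2)$ remain open, as does the leading constant of $e(N,R)$ when $R=\Theta(N^{1/3})$.

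## Appendix

### A. Proof of Proposition 1

The *span* of a pair $i<j$ is $j-i$, and its *length* is $z_j-z_i$. For a cut $s\in\{1,\dots,n-1\}$, put $g_s=z_{s+1}-z_s$, and call $s$ a *unit cut* if $g_s=1$. Let $\gamma_0=\min\gamma>0$. By (a), a pair of span $d$ has length between $\gamma_0d-O(1)$ and $d$. Equivalently, any $d$ consecutive cuts include at least $\gamma_0d-O(1)$ unit cuts.

A *weighting* assigns a number in $[0,1]$ to each pair. Currents and pulls extend linearly to weightings. We use the scales

$$\ell=\lceil W^{0.51}\rceil,\qquad\Delta=\lceil W^{0.52}\rceil,\qquad P=\lceil W^{0.54}\rceil.$$

Since $W\ge\sqrt n$, we have $\log n=W^{o(1)}$. Throughout, $n$ is large.

We need two lemmas. The first applies the rounding argument of Beck and Fiala [8] to dyadic intervals.

**Lemma 4.** *Let $y$ be a weighting supported on pairs of span at most $d$. There is a graph $Y$ contained in the support of $y$ with $|I_s(Y)-I_s(y)|=O(d\log^2n)$ for all $s$.*

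*Proof.* Let $\Lambda=1+\lfloor\log_2n\rfloor$. Form a matrix with a column for each pair in the support and a row for each dyadic interval contained in $\{1,\dots,n\}$. The entry is the total pull of the pair on the nodes of the interval. Every column has $\ell_1$-norm at most $t=2d\Lambda$.

While $y$ has fractional coordinates, call a row *active* if its absolute entries in those columns sum to more than $t$. There are fewer active rows than fractional coordinates. We can therefore move the fractional coordinates, preserving the values of all active rows, until one more coordinate reaches 0 or 1. Repeat until none is fractional.

The value of a row is constant while the row is active, and changes by at most $t$ in total afterward. Each $I_s$ is a sum of at most $\Lambda$ row values. ∎

The second lemma sets aside a small graph that can later remove any small error. It follows the absorbing idea of [9], and its basic move is the classical exchange of two edges from the theory of degree sequences.

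**Lemma 5.** *There is a graph $A$ with all spans in $\{1\}\cup(\Delta,3P]$ and with the following property. For any integers $f_1,\dots,f_{n-1}$ with $|f_s|\le\Delta$, some graph $A'$ with spans in the same set satisfies $I_s(A')=I_s(A)+f_s$ for $1\le s<n$.*

*Proof.* For cuts $s<t$ with $t-s\ge\Delta+2$, the *switch* $\{s,t\}$ consists of the four pairs in $\{s,s+1\}\times\{t,t+1\}$. It has two states:

* In the *low* state, the edges present are $(s,t)$ and $(s+1,t+1)$.
* In the *high* state, the edges present are $(s,t+1)$ and $(s+1,t)$.

Passing from low to high adds $g_t$ to $I_s$ and $g_s$ to $I_t$, and changes no other current. Two switches share a pair only if their left cuts differ by at most 1 and their right cuts differ by at most 1.

For every cut $s$, we choose $2\Delta$ triples $(s,t,u)$, said to be *owned* by $s$. Here $t$ and $u$ are unit cuts within distance $P$ of $s$, and the three cuts are at mutual distance at least $\Delta+2$. We require the switches $\{s,t\},\{s,u\},\{t,u\}$, taken over all triples, to be pairwise disjoint.

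Choose the triples one at a time. Call a cut *busy* once it has served as $t$ or $u$ at least $W^{0.53}$ times, and do not use a busy cut in those roles again. Every cut then belongs to $O(W^{0.53})$ chosen switches.

When we choose a triple for $s$, there are $\Theta(P)$ unit cuts within distance $P$ of $s$. Only triples whose owners are within distance $2P+1$ of $s$ can involve these candidates or their neighbors, and there are $O(\Delta P)$ such triples. We discard:

* the $O(\Delta P/W^{0.53})=o(P)$ busy candidates;
* the $O(\Delta)$ candidates that are too close to $s$;
* the $O(W^{0.53})$ candidates $t$ for which $\{s,t\}$ meets an earlier switch.

The remaining candidates form $\Theta(P^2)$ pairs $\{t,u\}$. Only $O(\Delta P)=o(P^2)$ of these pairs are too close together or meet an earlier switch. The three switches of a new triple are disjoint from one another because its cuts are far apart. So a valid choice always exists.

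To define $A$, set $\{s,t\}$ and $\{s,u\}$ low and $\{t,u\}$ high in $\Delta$ of the triples owned by $s$. Use the opposite states in the other $\Delta$ triples. We now change $I_s$ by $f_s$ without changing any other current.

*Case 1: $g_s=0$.* Flipping $\{s,t\}$ in one triple changes $I_s$ by $\pm1$ and changes nothing else. Each sign is available $\Delta$ times.

*Case 2: $g_s=1$.* Flipping all three switches of a triple changes $I_s$ by $\pm2$, and the changes at $t$ and $u$ cancel. Each sign is available $\Delta$ times. Inserting the edge $(s,s+1)$ adds 1 to $I_s$ alone, which corrects the parity.

Different cuts use disjoint sets of pairs, so all of these changes can be made together. ∎

We now build $H$ from four graphs with disjoint ranges of spans. A band supplies the required number of edges. Long edges carry the current that the band leaves over. Short edges reduce the rounding error, and Lemma 5 removes what remains.

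*Proof of Proposition 1.* Fix $\varepsilon>0$. It suffices to obtain at least $nW(\int(3\tau/\gamma)^{1/3}-\varepsilon)$ edges for all large $n$.

*Step 1: The band.* Choose $\eta\in(0,\frac14)$ and a continuous function $h\ge0$, vanishing outside $[\eta,1-\eta]$, such that

$$\frac{\gamma h^3}3\le(1-\eta)\tau,\qquad\int h\ge\int(3\tau/\gamma)^{1/3}-\frac\varepsilon2.$$

Let $B$ consist of the pairs $(i,j)$ with $3P<j-i\le Wh(i/n)$. It has $nW(\int h+o(1))$ edges, which is enough.

Consider the pairs of span $O(W)$ that cross cut $s$ or meet node $s$. By uniform continuity, such a pair of span $d$ has length $\gamma(s/n)d+o(W)$. Apart from $o(W)$ exceptional values of $d$, all such pairs of span $d$ lie in $B$ if $d\le Wh(s/n)$, and none do otherwise.

For $s\le\eta n/2$ and for $s\ge(1-\eta/2)n$, no edge of $B$ crosses cut $s$ or meets node $s$. For the other values of $s$, exactly $d$ pairs of span $d$ cross cut $s$, and one such pair meets node $s$ from each side. Uniformly in $s$, we obtain

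$$I_s(B)=W^3\Big(\frac{\gamma(s/n)h(s/n)^3}3+o(1)\Big),\qquad I_s(B)-I_{s-1}(B)=o(W^2). \tag{7}$$

Let $A$ be given by Lemma 5, and let $y_0$ give weight $\frac12$ to each pair with span in $(\ell,2\ell]$. Both $A$ and $y_0$ have pulls $O(P^2)=O(W^{1.08})$ and currents $O(P^3)=o(W^3)$. Define

$$F_s=T_s-I_s(B)-I_s(A)-I_s(y_0),\qquad\delta_s=F_s-F_{s-1}.$$

By (b), (c) and (7), there are constants $\alpha,\beta>0$ such that:

1. $F_0=F_n=0$, $\ F_s\le\beta W^3$, and $\delta_s=o(W^2)$ uniformly in $s$;
2. $F_s\ge\alpha W^3$ for $\eta n/4\le s\le(1-\eta/4)n$;
3. $\delta_s>0$ for $1\le s\le\eta n/2$, and $\delta_s<0$ for $s\ge(1-\eta/2)n$.

*Step 2: Long edges.* Put $L=\lceil\lambda W\rceil$, where the constant $\lambda$ satisfies $\lambda>\max h$ and $\lambda^3>2\beta/\gamma_0$. We realize $F$ by a weighting with spans in $(L,4L]$.

Regard node $s$ as having supply $\delta_s$ if $\delta_s>0$, and demand $-\delta_s$ if $\delta_s<0$. Let $U^+(s)$ and $U^-(s)$ be the total supply and the total demand at nodes numbered at most $s$. Thus $F_s=U^+(s)-U^-(s)$. We claim that

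$$U^-(s+6L)\le U^+(s)\qquad(0\le s\le n). \tag{8}$$

For $s<\eta n/4$, the left side is zero by property 3. For $s>(1-\eta/4)n$, the right side is the entire supply, which equals the entire demand. For the remaining $s$, we have $U^-(s+6L)-U^-(s)=o(W^3)\le F_s$. This proves (8).

Match the units of supply to the units of demand in left-to-right order. By (8), a unit at node $p$ is matched to a node $q\ge p+6L$. The amount matched across cut $s$ is $F_s$.

Call the sets $\{2kL+1,\dots,2kL+L\}$, $k\ge0$, *stations*. For a matched pair $p,q$, at least one station lies entirely in $(p+L,q-L)$. Route the unit from $p$ to $q$ through all such stations in order. On each hop, split it equally among all the pairs available for that hop. Every pair used has span in $(L,4L]$.

The total flow on any one pair is at most

$$\frac{\max_sF_s}{L^2}+\frac{2\max_s|\delta_s|}L\le\Big(\frac\beta{\lambda^2}+o(1)\Big)W.$$

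The first term accounts for hops between stations, and the second for first and last hops. This bound is smaller than the length of the pair, which is at least $\gamma_0\lambda W-O(1)$.

Dividing flow by length therefore gives a weighting with currents exactly $F_s$. Lemma 4 rounds it to a graph $H_1$, with spans in $(L,4L]$, such that

$$r_s:=F_s-I_s(H_1)=O(W\log^2n).$$

*Step 3: Short edges.* For each cut $s$, send the signed amount $r_s$ from node $s$ to node $s+1$. Split it equally among the $\ell-1$ routes $s\to v\to s+1$, where

$$v\in[s+\ell+2,\ s+2\ell]\ \text{ if }s\le n/2,\qquad v\in[s+1-2\ell,\ s-\ell-1]\ \text{ otherwise}.$$

Both pairs of each route have span in $(\ell,2\ell]$, and the route changes the net rightward flow across cut $s$ only.

Add to each weight of $y_0$ the net rightward flow on that pair divided by its length. A pair is used by at most four cuts, so its weight changes by $O(W\log^2n/\ell^2)=o(1)$. The weights thus remain in $[0,1]$, and the new weighting has currents $I_s(y_0)+r_s$. Lemma 4 rounds it to a graph $H_2$, with spans in $(\ell,2\ell]$, at the cost of an error $O(\ell\log^2n)\le\Delta$ in each current.

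*Step 4: Exact correction.* The numbers

$$f_s=T_s-I_s(B)-I_s(H_1)-I_s(H_2)-I_s(A)$$

are integers with $|f_s|\le\Delta$. Let $A'$ be the corresponding graph from Lemma 5. The spans of $H_2$, $A'$, $B$ and $H_1$ lie, respectively, in the disjoint sets

$$(\ell,2\ell],\qquad\{1\}\cup(\Delta,3P],\qquad(3P,L],\qquad(L,4L].$$

Their union $H$ is therefore a simple graph with $I_s(H)=T_s$ for every $s$. It contains $B$, so it has the required number of edges. ∎
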